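# AN ELEMENTARY PROOF OF THE CHARACTERIZATION OF TRANSFORMED RANK CORRELATIONS THAT ARE MEASURES OF CONCORDANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Spearman's rho, Blomqvist's beta and van der Waerden's coefficient are Pearson correlations of ranks transformed by quantile functions. Hofert and Koike showed that the coefficient built from the quantile functions of two distributions is a measure of concordance exactly when both are location-scale transforms of one non-degenerate symmetric distribution with finite second moment. We give a short, self-contained proof of this theorem with no additional assumption. Necessity comes from expanding two squares. For sufficiency, we round the quantile function to a step function. The coefficient then becomes a constant plus a finite positive combination of values of the copula, with an error that is small uniformly over all copulas. This gives coherence and continuity at once, without Hoeffding's covariance identity.

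**Keywords:** Transformed rank correlation coefficients, measures of concordance, copulas, quantile functions, step functions.

## 1 Introduction

The axioms of Scarsini (1984) describe what is expected of a number that summarizes monotone dependence between two continuously distributed risks. Pearson's correlation coefficient does not satisfy them, since it depends on the margins; see Embrechts et al. (2002). One remedy is to give both risks prescribed margins $G_1$ and $G_2$ before computing their correlation. Hofert and Koike (2019, Theorem 1) determined all pairs $(G_1,G_2)$ for which this yields a measure of concordance, and based their study of compatible matrices on that result.

We know of two earlier arguments. The original proof derives necessity from the conditions for a correlation to equal $\pm1$, by solving for the location and scale constants in these conditions. It obtains the two substantial axioms, coherence and continuity, from Hoeffding's identity, which writes a covariance as an integral over $\mathbb R^2$; see Lehmann (1966, Lemma 2). The second argument concerns sufficiency only. It combines Hoeffding's identity with the theorem of Edwards et al. (2005) on $D_4$-invariant measures; see Hofert and Koike (2019, Remark 1) and Koike and Hofert (2023, Proposition 3.2).

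The proof in this note uses none of these results. Its only tools are the Cauchy–Schwarz inequality and the usual approximation of a function by simple functions. It is organized around two questions:

1) Why must $G_1$ and $G_2$ be symmetric and of the same type? After standardization, the range axiom says that two mean squares vanish. (See Equation (3).)
2) Why do coherence and continuity hold? Both are evident for step functions, and both survive uniform limits. (See Equations (4) and (5).)

The origins of the individual ideas are given in Remark 2.

## 2 Transformed rank correlations as measures of concordance

Throughout, $(U,V)\sim C$ means that the bivariate copula $C$ is the distribution function of $(U,V)$, so that $U,V\sim\mathrm U(0,1)$. We write $M$, $W$ and $\Pi$ for the copulas of $(U,U)$, of $(U,1-U)$ and of an independent pair, respectively. *Increasing* is meant in the weak sense, and $\|\cdot\|$ is the norm of $L^2(0,1)$.

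**Definition 1 (Measure of concordance).**
A map $\kappa$ on copulas, written $\kappa(C)$ or $\kappa(U,V)$ for $(U,V)\sim C$, is a *measure of concordance* if it has the following properties.

1) *Domain:* $\kappa(C)$ is defined for every $C$.
2) *Symmetry:* $\kappa(V,U)=\kappa(U,V)$.
3) *Coherence:* $\kappa(C)\le\kappa(C')$ whenever $C\le C'$ pointwise.
4) *Range:* $|\kappa(C)|\le1$, $\kappa(M)=1$ and $\kappa(W)=-1$.
5) *Independence:* $\kappa(\Pi)=0$.
6) *Change of sign:* $\kappa(U,1-V)=-\kappa(U,V)$.
7) *Continuity:* $\kappa(C_k)\to\kappa(C)$ whenever copulas $C_k$ converge pointwise to a copula $C$.

These are Scarsini's axioms stated for copulas. The routine translation to random vectors is in Appendix A.

The quantile function of a distribution function $G$ is $G^{-1}(u)=\inf\{x:G(x)\ge u\}$, $u\in(0,1)$. It is increasing, and $G^{-1}(U)\sim G$.

**Definition 2 (Transformed rank correlation coefficient).**
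For distribution functions $G_1$ and $G_2$, let

$$\kappa_{G_1,G_2}(C)=\rho\bigl(G_1^{-1}(U),G_2^{-1}(V)\bigr),\qquad (U,V)\sim C.$$

Here $\rho$ is Pearson's correlation coefficient, which is defined precisely when both variances are finite and positive.

**Example 1 (Blomqvist's beta).**
If $G_1=G_2$ puts mass $1/2$ on each of $\pm1$, then its quantile function is the step function $1-2\cdot\mathbf 1_{(0,1/2]}$. Multiplying out gives

$$\kappa_{G_1,G_2}(C)=\mathbb E\bigl[(1-2\cdot\mathbf 1_{\{U\le1/2\}})(1-2\cdot\mathbf 1_{\{V\le1/2\}})\bigr]=4C(1/2,1/2)-1.$$

Coherence and continuity can be read off from this formula. The proof below reduces the general case to the same computation with finitely many steps.

The distributions of $Y$ and $aY+b$, where $a>0$ and $b\in\mathbb R$, are said to be *of the same type*. The distribution of $Y$ is *symmetric* if $Y-b\overset{\mathrm d}{=}b-Y$ for some $b\in\mathbb R$.

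**Theorem 1 (Characterization; Hofert and Koike, 2019).**
For arbitrary distribution functions $G_1$ and $G_2$, the following are equivalent.

(a) $\kappa_{G_1,G_2}$ is a measure of concordance.

(b) There is a non-degenerate symmetric distribution with finite second moment that is of the same type as both $G_1$ and $G_2$.

*Proof.* Each of (a) and (b) implies that $G_j$ has a mean $\mu_j$ and a variance $\sigma_j^2\in(0,\infty)$, $j=1,2$; for (a), this is the domain axiom. So assume this, and put $g_j=(G_j^{-1}-\mu_j)/\sigma_j$. Then $g_j$ is increasing, $\mathbb E[g_j(U)]=0$ and $\|g_j\|=1$, and $\kappa=\kappa_{G_1,G_2}$ is given by

$$\kappa(C)=\mathbb E[g_1(U)g_2(V)].\tag{1}$$

Condition (b) says that the standardized variables $g_1(U)$ and $g_2(U)$ have the same distribution, and that it is symmetric about its mean $0$. Since $1-U\overset{\mathrm d}{=}U$, it is therefore equivalent to

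$$g_1(U)\overset{\mathrm d}{=}g_2(U)\overset{\mathrm d}{=}-g_2(1-U).\tag{2}$$

*Necessity.* Expanding the squares and using (1), we get

$$\mathbb E\bigl[(g_1(U)-g_2(U))^2\bigr]=2-2\kappa(M),\qquad \mathbb E\bigl[(g_1(U)+g_2(1-U))^2\bigr]=2+2\kappa(W).\tag{3}$$

Under (a), both right-hand sides vanish. The three variables in (2) are then almost surely equal, and (b) follows.

*Sufficiency.* Assume (2). All three variables in (2) are increasing functions of $U$, and increasing functions $f,\tilde f$ with $f(U)\overset{\mathrm d}{=}\tilde f(U)$ agree almost everywhere. Indeed, $\{f\le x\}$ and $\{\tilde f\le x\}$ are initial segments of $(0,1)$ of equal length, so they differ in at most one point. Every $u$ with $f(u)\ne\tilde f(u)$ is such a point for some rational $x$.

With $g=g_1$, we thus have $g_2(u)=g(u)=-g(1-u)$ for almost every $u$. Since $V$ is uniform under every copula,

$$\kappa(C)=\mathbb E[g(U)g(V)]\qquad\text{and}\qquad g(1-V)=-g(V)\ \text{ almost surely}.$$

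The domain, symmetry, independence and change of sign axioms are now immediate. The range axiom follows from the Cauchy–Schwarz inequality and (3).

For coherence and continuity, round $g$ towards zero by setting

$$h_n=\operatorname{sign}(g)\min\{\lfloor n|g|\rfloor/n,\ n\},\qquad \kappa_n(C)=\mathbb E[h_n(U)h_n(V)].$$

The function $h_n$ is increasing and takes finitely many values. Away from its jump points $t_1,\dots,t_m$, it therefore equals $c-\sum_i a_i\mathbf 1_{(0,t_i]}$, where $c$ is its largest value and the $a_i>0$ are its jump sizes. Multiplying out gives

$$\kappa_n(C)=c^2-2c\sum_i a_it_i+\sum_{i,j}a_ia_j\,C(t_i,t_j).\tag{4}$$

The sums are finite and $a_ia_j>0$, so $\kappa_n$ is coherent and continuous.

Next, $|h_n|\le|g|$ and $h_n\to g$ pointwise. Hence $\|h_n\|\le1$, and $\|g-h_n\|\to0$ by dominated convergence. For every copula $C$, the Cauchy–Schwarz inequality yields

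$$|\kappa(C)-\kappa_n(C)|=\bigl|\mathbb E[(g-h_n)(U)\,g(V)]+\mathbb E[h_n(U)\,(g-h_n)(V)]\bigr|\le2\|g-h_n\|.\tag{5}$$

Thus $\kappa$ is a uniform limit of coherent, continuous maps, and so is itself coherent and continuous. $\qquad\square$

**Remark 1 (Comparison with the original proof).**
Hofert and Koike (2019) deduce coherence and continuity from Hoeffding's identity in the form

$$\operatorname{Cov}\bigl(G^{-1}(U),G^{-1}(V)\bigr)=\int_{\mathbb R^2}\bigl(C(G(x),G(y))-G(x)G(y)\bigr)\,\mathrm dx\,\mathrm dy.$$

Continuity then requires a limit to be passed through this integral. The arXiv version of their paper appeals to bounded convergence, which does not suffice when $G$ has unbounded support, because $\mathbb R^2$ has infinite measure. The step can be repaired with an integrable majorant from the Fréchet–Hoeffding bounds; compare Koike and Hofert (2020, proof of Proposition 3.7).

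A complete proof along that route thus needs the identity, the majorant and its integrability. Equations (4) and (5) replace all three. They also treat bounded, unbounded, discrete and continuous distributions alike, since the right-hand side of (5) does not involve the copula.

**Remark 2 (Origins of the ideas).**
The individual devices are classical, and none of the following references is needed for the proof.

1) Testing $\kappa$ at $M$ and $W$ is the idea of the original necessity proof. Standardizing first, as in McNeil et al. (2026, Section 2.1), removes the constants from it.
2) The uniqueness of an increasing function with a given distribution is a standard fact about quantiles; see Föllmer and Schied (2011, Lemma A.23).
3) Equation (4) is the elementary, finitely supported case of Hoeffding's identity. Koike and Hofert (2023, Lemma 4.3) carry out this computation for symmetric three-point distributions. Measures of concordance built from bounded, monotone, odd transformations go back to Scarsini (1984).
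4) Passing from step functions to $L^2$ by a bound that is uniform in the copula is a familiar device for Markov operators; see Brown (1966) and Olsen et al. (1996). McNeil et al. (2026, Proposition 2) approximate correlations of the form (1) through orthonormal expansions. Rounding has the advantage of preserving monotonicity, so that one approximation delivers coherence as well as continuity.

## 3 Conclusion and discussion

We reproved the characterization of Hofert and Koike (2019) for arbitrary distribution functions $G_1$ and $G_2$. The theorem is theirs, and the contribution here is the shorter and more elementary argument.

The proof also shows what each hypothesis is for. Equality of types and symmetry make the two mean squares in (3) vanish. Monotonicity of the quantile function makes the weights in (4) positive, and the finite second moment makes the error in (5) tend to zero.

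## Appendix A: The axioms for random vectors

For $(X_1,X_2)\sim H$ with continuous margins $F_1,F_2$, one sets $\kappa(X_1,X_2)=\kappa(C)$, where $C$ is the distribution function of $(U,V)=(F_1(X_1),F_2(X_2))$. Swapping $X_1$ and $X_2$ swaps $U$ and $V$, and replacing $X_2$ by $-X_2$ replaces $V$ by $1-V$. Axioms 1)–6) therefore translate directly.

In this setting, continuity is required whenever $H_k\to H$ pointwise and all margins are continuous. This implies Axiom 7), since copulas are such distribution functions.

For the converse, it suffices to show that the copulas $C_k$ of $H_k$ converge pointwise to $C$, a standard fact that the original proof also uses. The $H_k$ converge weakly, so their margins $F_{k1},F_{k2}$ converge pointwise to the continuous functions $F_1,F_2$. Given $u,v\in(0,1)$, choose $x,y$ with $F_1(x)=u$ and $F_2(y)=v$. Then $C(u,v)=H(x,y)$ and $C_k(F_{k1}(x),F_{k2}(y))=H_k(x,y)$. Since copulas are $1$-Lipschitz in each argument,

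$$|C_k(u,v)-C(u,v)|\le|u-F_{k1}(x)|+|v-F_{k2}(y)|+|H_k(x,y)-H(x,y)|\to0.$$

All copulas agree on the boundary of the unit square. Hence $C_k\to C$ pointwise, and Theorem 1 holds in either formulation.
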